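\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\RR}{\mathbf R}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}

\allowdisplaybreaks

\begin{document}

\title{On convergence of properly weighted samples to the target distribution without Harris recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A properly weighted sequence defines a jump process which stays at each sampled point for a time equal to its weight. We prove that, under an aperiodicity condition, this process converges to the target in total variation for a large class of stationary sequences. The class contains all strongly mixing sequences, with no mixing rate, and all ergodic reversible Markov chains and Gibbs samplers, with no irreducibility or spectral gap. The weights need no continuity and only a first moment. For Markov chains the aperiodicity condition is also necessary, and we find the limit of the total variation distance from every initial distribution. We also obtain Blackwell's renewal theorem for this class, a coupling with the stationary jump process, and an exponential bound for chains which contract in $\mathcal L^2$.
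\end{abstract}

\section{Introduction}

In importance sampling a target distribution $\pi$ is studied through draws $X_0,X_1,\ldots$ from another distribution $g$, each carrying a weight $\xi_n$. The weights are proper (Liu and Chen, 1998) if
\begin{equation}\label{proper}
\EE\{\xi_n|X_n\}=\kappa w(X_n),\qquad w:=\dd\pi/\dd g,
\end{equation}
for a constant $\kappa>0$. Weighted averages then converge to expectations under $\pi$ for any stationary ergodic sequence $(X_n,\xi_n)$.

Malefaki and Iliopoulos (2005) asked for convergence in distribution. They considered the process $(Y_t)$ which spends time $\xi_0$ at $X_0$, then time $\xi_1$ at $X_1$, and so on. Their convergence result (Proposition 2.1) asserts that $\PP\{Y_t\in A\}\to\pi(A)$ when $(X_n)$ is a Harris ergodic chain and the law of $\xi_n$ depends only on $X_n$. For independent draws and weights with hazard rate bounded below, their Theorem 4.1 adds a finite time to equilibrium and an exponential rate. Later, Andral et al.\ (2024) proved geometric ergodicity for integer weights using small sets, and Bozzi (2026) treated independent draws with unbounded, spread--out weights.

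The question belongs to renewal theory, where the known answers need much more than ergodicity. The Markov renewal theorem of Shurenkov (1984) and Alsmeyer (1994) assumes Harris recurrence, and the recent estimates of Chan et al.\ (2026) also rest on regeneration. Kesten (1974) replaced recurrence by continuity conditions on the chain and the increments, and Hennion and Herv\'e (2001) by quasi--compactness. Outside the Markov setting, Berbee (1979) worked with conditions of weak Bernoulli (absolute regularity) type, and Lalley (1986) with sufficiently regular functions of independent variables. To our knowledge, no renewal theorem has been available for general strongly mixing sequences or for general reversible chains. Reversible chains on infinite--dimensional spaces often have transition laws singular to $g$, and then they have no regeneration times.

In this paper we settle both cases by one argument. We show that convergence can fail for only two reasons. The first is periodicity. The second is that the sequence carries a \emph{clock}: a quantity which can be read both from the past and from the future, and which advances by $\xi_n$ at step $n$. Strong mixing and reversibility each exclude a clock in a few lines. Compared with the result of Malefaki and Iliopoulos, this removes Harris recurrence and even the Markov property, gives convergence in total variation, and replaces a sufficient condition by a criterion. It also corrects their statement, which needs an aperiodicity hypothesis (Example \ref{ex:periodic}).

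Our proofs use the special flow built under the weights. The link between its tail $\sigma$--field and renewal theory is classical; see Gurevich (1967), Blanchard (1976), Ledrappier (1978), and Berbee and den Hollander (1989). The smoothing arguments which lead from the flow back to the sequence are standard in Palm theory (Berbee, 1979; Thorisson, 2000). The new step is Proposition \ref{prop:key}, where a construction in the spirit of Rokhlin's lemma turns a nonperiodic tail function into a clock.

Section 2 contains the main results, and Section 3 applies them to particular samplers. In Section 4 we consider coupling with the stationary process and exponential convergence. The longer proofs are collected in an Appendix.

\section{Jump processes associated with stationary weighted sequences}

Let $\mathcal X$ be a standard Borel space and let $(X_n,\xi_n)_{n\in\ZZ}$ be the coordinates on $\Omega=(\mathcal X\times[0,\infty))^{\ZZ}$. Throughout, $\PP$ is invariant and ergodic under the shift $T$, $X_0\sim g$, and (\ref{proper}) holds, so that $\EE\xi_0=\kappa\in(0,\infty)$. Zero weights are allowed. Nonstationary starts will be obtained by a change of measure. We write $\|\mu\|=\sup_A|\mu(A)|$.

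\begin{definition}
Let $S_0=0$, $S_{n+1}-S_n=\xi_n$ for $n\in\ZZ$, and $N_t:=\sup\{n:S_n\leqslant t\}$ for $t\in\RR$. The jump process is $Y_t:=X_{N_t}$, and the sequence seen from time $t$ is $\Theta_t\omega:=T^{N_t(\omega)}\omega$.
\end{definition}

We discard the invariant null set on which $S_n\to\pm\infty$, $n\to\pm\infty$, fails. Put $\QQ(B):=\kappa^{-1}\EE\{\xi_0\one_B\}$; under $\QQ$ the law of $X_0$ is $\pi$. The past and the future at step $n$ are
\[
\F^-_n:=\sigma(X_j,\xi_{j-1}:j\leqslant n),\qquad \F^+_n:=\sigma(X_j,\xi_j:j\geqslant n).
\]
We speak of the \emph{lattice case} if $\xi_0\in d\ZZ$ a.s.\ for some $d>0$, and then $d$ is the largest such number.

\begin{definition}
The weighted sequence is aperiodic if every complex random variable $f$ with $|f|=1$ which satisfies
\begin{equation}\label{eigen}
f\circ T=e^{i\lambda\xi_0}f\quad\mbox{a.s.}
\end{equation}
for some $\lambda\in\RR$ is a.s.\ constant.
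\end{definition}

Note that this does not exclude the lattice case.

\begin{definition}
A clock is a sequence of pairs of real random variables $\phi_k^-,\phi_k^+$, measurable with respect to $\F_0^-$ and $\F_0^+$ respectively, such that in probability
\[
\phi_k^+-\phi_k^-\to0\quad\mbox{and}\quad \phi_k^+\circ T-\phi_k^+\to\xi_0 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
If the weighted sequence has no clock, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The weighted sequence is aperiodic.
\item[\rm(b)] For every probability $\PP'\ll\PP$,
\[
\lim_{t\uparrow\infty}\ \sup_{B\in\F_0^+}|\PP'\{\Theta_t\in B\}-\QQ(B)|=0 .
\]
\item[\rm(c)] For every event $B$, $\PP\{\Theta_t\in B|\F_0^-\}\to\QQ(B)$ in $\mathcal L^1(\PP)$ as $t\uparrow\infty$.
\end{enumerate}
In particular, aperiodicity implies $\|\PP'\{Y_t\in\cdot\}-\pi\|\to0$ for every $\PP'\ll\PP$.
\end{theorem}

The proof is in the Appendix. We next describe sequences which have no clock. Let
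\[
\bar\alpha(n):=\sup_{C\in\F_0^-,\,B\in\F_0^+}\Big|\frac1n\sum_{j=1}^n\PP(C\cap T^{-j}B)-\PP(C)\PP(B)\Big| .
\]
This tends to zero if $(X_n,\xi_n)$ is strongly mixing ($\alpha$--mixing).

We call the sequence \emph{Markov renewal} if the law of $(\xi_n,X_{n+1})$ given $\F_n^-$ is a fixed kernel evaluated at $X_n$. Then $\F_0^-$ and $\F_0^+$ are independent given $X_0$, and $X=(X_n)$ is a Markov chain, with kernel $K$ say. The \emph{sector condition} requires that for some $c<\infty$
\begin{equation}\label{sector}
|{\rm Im}\,(f-Kf,f)|\leqslant c\,{\rm Re}\,(f-Kf,f)\quad\mbox{for all complex }f\in\mathcal L^2(g),
\end{equation}
where $(\cdot,\cdot)$ is the inner product. Reversible chains satisfy it with $c=0$.

\begin{theorem}\label{thm:classes}
The weighted sequence has no clock in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $\liminf_n\bar\alpha(n)<1/4$; for instance, the sequence is strongly mixing.
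\item[\rm(ii)] The sequence is Markov renewal and (\ref{sector}) holds; for instance, $K$ is reversible.
\item[\rm(iii)] For some $n\geqslant1$, $S_n$ is not a.s.\ equal to an $\F_0^-\vee\F_n^+$--measurable variable.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there is a clock. By stationarity, for every $j\geqslant1$,
\begin{equation}\label{clockn}
\phi_k^+\circ T^j-\phi_k^-\to S_j\quad\mbox{in probability.}
\end{equation}
This contradicts (iii).

Let $m_k$ be a median of $\phi_k^-$, and choose $\eta_k\to0$ with $\PP\{|\phi_k^+-\phi_k^-|>\eta_k\}\to0$. The events $C_k=\{\phi_k^-\geqslant m_k\}$ and $B_k=\{\phi_k^+\leqslant m_k+\eta_k\}$ satisfy $\liminf_k\PP(C_k)\PP(B_k)\geqslant1/4$. On $C_k\cap T^{-j}B_k$ the left side of (\ref{clockn}) is at most $\eta_k$, so $\limsup_k\PP(C_k\cap T^{-j}B_k)\leqslant\PP\{S_j=0\}$. Hence
\[
\bar\alpha(n)\geqslant\frac14-\frac1n\sum_{j=1}^n\PP\{S_j=0\}\to\frac14,
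\]
which contradicts (i).

In case (ii), let $\chi_k(X_0)$ be a conditional median of $\phi_k^-$ given $X_0$. Conditional independence gives
\[
\PP\{|\phi_k^+-\chi_k(X_0)|>\epsilon\}\leqslant2\,\PP\{|\phi_k^+-\phi_k^-|>\epsilon\},
\]
so $\chi_k(X_1)-\chi_k(X_0)\to\xi_0$ in probability. For $f_k=e^{i\lambda\chi_k}$ we get $(Kf_k,f_k)\to\EE e^{i\lambda\xi_0}$, and (\ref{sector}) yields $|\EE\sin\lambda\xi_0|\leqslant c\,\EE\{1-\cos\lambda\xi_0\}$. Divide by $\lambda$ and let $\lambda\downarrow0$. By dominated convergence $\kappa\leqslant0$, which is false.
\end{proof}

Case (i) is not contained in (iii). Bradley (1986) constructed a strongly mixing sequence which is determined by its remote past and remote future together. That sequence is not absolutely regular either.

The following standard observation helps in checking aperiodicity.

\begin{lemma}\label{lem:eigen}
A bounded solution of (\ref{eigen}) is measurable, up to null sets, with respect to both $\F_0^-$ and $\F_0^+$. For a Markov renewal sequence it is a.s.\ a function of $X_0$.
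\end{lemma}

\begin{proof}
For $n\geqslant0$ we have $f\circ T^n=e^{i\lambda S_n}f$, and $S_n$ is $\F_n^-$--measurable. Therefore
\[
\|f-\EE\{f|\F_0^-\}\|_2=\|f\circ T^n-\EE\{f\circ T^n|\F_n^-\}\|_2=\|f-\EE\{f|\F_n^-\}\|_2\to0 .
\]
The same argument applies with $T^{-n}$ and $\F_{-n}^+$. In the Markov case it follows that $f=\EE\{f|\F_0^-\}=\EE\{f|X_0\}$.
\end{proof}

This proof does not use ergodicity. Taking $\lambda=0$, we see that a stationary Markov renewal sequence is ergodic as soon as $X$ is, that is, as soon as all bounded solutions of $Kf=f$ are constant $g$--a.e.

Write $\PP_\nu$ for the law of a Markov renewal sequence $(X_n,\xi_n)_{n\geqslant0}$ with $X_0\sim\nu$. If $S_n\leqslant t$ for all $n$, we put $Y_t$ in a cemetery state. The mass of the part of $\nu K^n$ singular to $g$ is nonincreasing in $n$; call its limit $\Delta(\nu)$. It vanishes when $\nu\ll g$.

\begin{corollary}\label{cor:markov}
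For a Markov renewal sequence without a clock the following are equivalent.
\begin{enumerate}
\item[\rm(a)] Every measurable $f$ on $\mathcal X$ with $|f|=1$ and $f(X_1)=e^{i\lambda\xi_0}f(X_0)$ a.s.\ for some $\lambda\in\RR$ is constant $g$--a.e.
\item[\rm(b)] $\lim_{t\uparrow\infty}\|\PP_\nu\{Y_t\in\cdot\}-\pi\|=\Delta(\nu)$ for every initial distribution $\nu$.
\item[\rm(c)] $\int|\PP_x\{Y_t\in A\}-\pi(A)|\,g(\dd x)\to0$ for every measurable $A$.
\item[\rm(d)] $\PP_\nu\{Y_t\in A\}\to\pi(A)$ for every measurable $A$ and every $\nu\ll g$.
\end{enumerate}
\end{corollary}

The second consequence is Blackwell's theorem. Let $\mathbf U(I):=\sum_{n\geqslant0}\PP\{S_n\in I\}$.

\begin{corollary}\label{cor:blackwell}
Assume that the weighted sequence is aperiodic, nonlattice and has no clock, and that $\mathbf U([0,b])<\infty$ for some $b>0$. Then $\mathbf U((t,t+h])\to h/\kappa$ as $t\uparrow\infty$, for every $h>0$.
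\end{corollary}

The condition on $\mathbf U([0,b])$ holds, for example, if the weights are bounded away from zero. Both corollaries are proved in the Appendix.

\section{Examples}

We say that the weights are \emph{local} if, given $X$, they are independent and $\xi_n$ has a law $p(\cdot|X_n)$. This is the setting of Malefaki and Iliopoulos (2005), and it includes ordinary importance sampling, $\xi_n=\kappa w(X_n)$. Such a sequence is a factor of the product of $X$ with an iid sequence, so it is ergodic whenever $X$ is.

\subsection{Harris chains}

Let the sequence be Markov renewal with $K$ positive Harris recurrent. Then $n^{-1}\sum_{j=1}^n\nu K^j\to g$ in total variation for every $\nu$ (Meyn and Tweedie, 1993, Chapter 13). Hence $\Delta\equiv0$ and
\[
\bar\alpha(n)\leqslant\int\Big\|\frac1n\sum_{j=1}^nK^j(x,\cdot)-g\Big\|\,g(\dd x)\to0 .
\]
Thus $Y_t$ converges to $\pi$ in total variation from every starting point if and only if condition (a) of Corollary \ref{cor:markov} holds. This case can also be approached through the theorem of Shurenkov and Alsmeyer. Harris ergodicity alone does not suffice.

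\begin{example}\label{ex:periodic}{\rm
Let $\mathcal X=\{1,2,3\}$. From $1$ or $3$ the chain moves to $1$ or $2$ with equal probabilities, and from $2$ it moves to $3$. It is irreducible and aperiodic, and $g$ is uniform. The deterministic weights $2,1,1$ are proper for $\pi=(\frac12,\frac14,\frac14)$. If $X_0=1$, every visit to $3$ begins at an odd time, so $\PP_1\{Y_{2n}=3\}=0$ for all $n$. Here (a) fails with $f=(1,1,-1)$ and $e^{i\lambda}=-1$.}
\end{example}

\subsection{Reversible chains and Gibbs samplers}

For the most common samplers, no condition on the weights is left.

\begin{proposition}\label{prop:rev}
Let $X$ be a stationary ergodic Markov chain such that either
\begin{enumerate}
\item[\rm(i)] $K$ is reversible and $-1$ is not an eigenvalue of $K$ on $\mathcal L^2(g)$, or
\item[\rm(ii)] $K=K_l\cdots K_1$, where the kernels $K_j$ are $g$--reversible and nonnegative definite.
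\end{enumerate}
Then (a)--(d) of Corollary \ref{cor:markov} hold for every $\pi\ll g$ and all proper local weights.
\end{proposition}

\begin{proof}
We first verify (\ref{sector}) in case (ii), by a computation known for products of projections (cf.\ Delyon and Delyon, 1999). Put $f_0=f$, $f_j=K_jf_{j-1}$, $v_j=f_{j-1}-f_j$ and $e_j=(v_j,f_{j-1})$. Since $0\leqslant I-K_j\leqslant I$, we have $e_j\geqslant\|v_j\|_2^2$. Now
\[
(f-Kf,f)=\sum_je_j+\sum_{k<j}(v_j,v_k).
\]
The last sum has real part $\frac12\|\sum v_j\|_2^2-\frac12\sum\|v_j\|_2^2\geqslant-\frac12\sum e_j$, and modulus at most $\frac{l-1}2\sum e_j$. So (\ref{sector}) holds with $c=l-1$, and in both cases there is no clock.

Suppose $f(X_1)=e^{i\lambda\xi_0}f(X_0)$ with $|f|=1$. Given $X_0$ the two sides are independent and equal, hence degenerate. Thus $\|Kf\|_2=\|f\|_2$. In case (i) this gives $K^2f=f$, so $K(f-Kf)=-(f-Kf)$ and $Kf=f$. In case (ii) it gives $\|f_j\|_2=\|f_{j-1}\|_2$, hence $f_j=f_{j-1}$ for all $j$, and again $Kf=f$. By ergodicity $f$ is constant.
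\end{proof}

Case (ii) covers Gibbs samplers with systematic or random scan. Case (i) covers every ergodic Metropolis--Hastings chain which rejects with positive probability. Indeed, an eigenfunction for $-1$ would have constant modulus and satisfy $f(X_1)=-f(X_0)$ a.s.

\begin{example}{\rm
Let $g$ be the standard normal product measure on $\RR^{\mathbf N}$. Update the coordinates independently by
\[
X^{(j)}_{n+1}\,|\,X_n\ \sim\ \mathcal N(a_jX_n^{(j)},1-a_j^2),\qquad 0<a_j<1,\quad a_j\to1 .
\]
By Kakutani's theorem, $K^n(x,\cdot)$ is singular to $g$ for all $x$ and $n$. The events $\{X_0^{(j)}>0\}$ show that the chain has no spectral gap and is not strongly mixing. However, the products of Hermite polynomials form an eigenbasis, with eigenvalues in $(0,1)$ except for the constant. So Proposition \ref{prop:rev} applies: for every $\pi\ll g$, importance sampling started from any $\nu\ll g$ converges to $\pi$ in total variation. From a fixed point the distance stays equal to one, while (c) of Corollary \ref{cor:markov} still holds.}
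\end{example}

\subsection{Randomised weights}

Let $X$ be any stationary ergodic sequence, possibly deterministic, with local weights. Suppose that, for $x$ in a set of positive $g$--measure, $p(\cdot|x)$ has a Lebesgue density. Alternatively, suppose that the weights are integers and that on such a set $p(\cdot|x)$ charges two consecutive values. This includes exponential, geometric and Poisson weights, and the random rounding of Andral et al.\ (2024), unless they are degenerate.

The law of $\xi_0$ given $\F_0^-\vee\F_1^+$ is $p(\cdot|X_0)$, so there is no clock by Theorem \ref{thm:classes}(iii). If $f$ solves (\ref{eigen}) with $|f|=1$, then $e^{i\lambda\xi_0}=\bar f\cdot f\circ T$ is $\F_0^-\vee\F_1^+$--measurable by Lemma \ref{lem:eigen}. This forces $\lambda=0$ in the first case and $e^{i\lambda}=1$ in the second. Then $f\circ T=f$, and $f$ is constant. All the conclusions of Theorem \ref{thm:main} therefore hold.

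\subsection{A sequence with a clock}

The hypothesis of Theorem \ref{thm:main} cannot be dropped, even for Markov chains. This is shown by the flow of von Neumann (1932), whose lack of mixing is due to Kochergin (1972). Let $g$ be uniform on $[0,1)$, let $X_{n+1}=X_n+\beta$ (mod $1$) with $\beta$ irrational, and let $\xi_n=X_n+1/2$. Let $q$ run through the continued fraction denominators of $\beta$.

A unimodular solution of (\ref{eigen}) gives $e^{i\lambda S_q}=f(X_0+q\beta)/f(X_0)\to1$ in probability. But $S_q$ is an affine function of $X_0$ with slope $q$ on each of $q$ intervals partitioning $[0,1)$. For $\lambda\neq0$ this gives $\PP\{|e^{i\lambda S_q}-1|<\epsilon\}\leqslant C_\lambda\epsilon$ uniformly in $q$. So $\lambda=0$, and the sequence is aperiodic.

On the other hand, $|S_q-q|\leqslant2$ by the Denjoy--Koksma inequality, whence $|N_q-q|\leqslant4$. If $X_0$ is uniform on $[0,\epsilon]$, then for large $q$ the point $Y_q$ lies within $2\epsilon$ of one of the nine points $j\beta$, $|j|\leqslant4$. For small $\epsilon$ this rules out convergence to $\pi$.

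\section{Approach to stationarity}

Theorem 4.1 of Malefaki and Iliopoulos (2005) concerns independent draws and local weights with
\begin{equation}\label{hazard}
p(v|x)\geqslant\varepsilon_*\overline P(v|x)\quad\mbox{for all }v,x,\qquad\varepsilon_*>0 .
\end{equation}
Here $\overline P(v|x):=\PP\{\xi_0\geqslant v|X_0=x\}$, and $p(\cdot|x)$ is a density with respect to $\ell$, which is Lebesgue measure on $(0,\infty)$ or counting measure on $\{1,2,\ldots\}$. Each part of that theorem has a counterpart without independence or Harris recurrence.

\begin{theorem}\label{thm:stat}
{\rm(a)} Let the weighted sequence be aperiodic and have no clock, and run it under $\PP'\ll\PP$. Let $U\sim\mathcal U(0,\delta)$ be independent of it, where $\delta=d$ in the lattice case and $\delta>0$ is arbitrary otherwise. Then there is a coupling with a stationary process $Y^*$, $Y_t^*\sim\pi$, and an a.s.\ finite time $\tau$ such that $Y_{t+U}=Y_t^*$ for all $t\geqslant\tau$.

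{\rm(b)} Let $X$ be a Markov chain whose kernel has norm $r<1$ on the centred functions in $\mathcal L^2(g)$. Let the weights be local and satisfy (\ref{hazard}). Then there is $C<\infty$ such that for all $\nu\ll g$ and $t\geqslant0$,
\[
\|\PP_\nu\{Y_t\in\cdot\}-\pi\|\leqslant C\,\|\dd\nu/\dd g\|_2\,\exp\{-(1-r^2)\varepsilon_*t/16\}.
\]
\end{theorem}

Independent draws correspond to $r=0$ and $\nu=g$ in (b). We have not optimised the factor $16$. In (a), $\tau$ is a coupling time; unlike the time built from (\ref{hazard}) for independent draws, it need not be observable. The shift $U$ has no effect at lattice times in the lattice case. It cannot be omitted in general, since with weights in $\{1,\sqrt2\}$ all jumps of $Y$ lie in a fixed countable set.

\section*{Appendix}
\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{proposition}{0}

A point $(\omega,s)\in\Omega\times\RR$ represents the sequence $\omega$ started at time $s$. Let $m$ be the product of $\PP$ and Lebesgue measure, and let $\B$ be the Borel $\sigma$--field of $\RR$. The invertible map $\hat T(\omega,s):=(T\omega,s+\xi_0(\omega))$ preserves $m$. A function $H$ is \emph{invariant} if $H\circ\hat T=H$ $m$--a.e. We write $H_s=H(\cdot,s)$.

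The set $E_t:=\{(\omega,s):s\leqslant t<s+\xi_0(\omega)\}$ has measure $\kappa$, and $\hat T^n(\omega,s)\in E_t$ exactly when $n=N_{t-s}(\omega)$. So the sets $\hat T^nE_t$, $n\in\ZZ$, partition $\Omega\times\RR$. For invariant $H$ put $\langle H\rangle:=\kappa^{-1}\int_{E_0}H\,\dd m$. Then
\begin{equation}\label{unfold}
\int FH\,\dd m=\kappa\Big\langle H\sum_{n\in\ZZ}F\circ\hat T^n\Big\rangle
\end{equation}
if $F,H\geqslant0$, or if $F$ is integrable and $H$ is bounded. Taking $F=\one_{E_t}$ shows that $\langle H\rangle$ may be computed on any $E_t$. Consequently it is unchanged by translations of $s$.

If $t<s\leqslant t+1$ and $N_{-1}(\omega)\geqslant-J$, then $(\omega,s)\in\hat T^jE_t$ for some $1\leqslant j\leqslant J$. Thus for every measurable $D$ with $0\leqslant D\leqslant1$,
\begin{equation}\label{window}
\int_t^{t+1}\EE D_s\,\dd s\leqslant\sum_{j=1}^J\int_{E_t}D\circ\hat T^j\,\dd m+\PP\{N_{-1}<-J\}.
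\end{equation}

\begin{lemma}\label{lem:past}
If $H$ is bounded and invariant, then
\[
\lim_{t\uparrow\infty}\int_t^{t+1}\EE\big|H_s-\EE\{H_s|\F_0^-\}\big|\,\dd s=0 .
\]
\end{lemma}

\begin{proof}
Assume $|H|\leqslant1/2$. Let $G^{(n)}$ be the conditional expectation of $H$ under $m$ given $\F_n^-\otimes\B$, on which $m$ is $\sigma$--finite. Then $G^{(0)}_s=\EE\{H_s|\F_0^-\}$ for a.e.\ $s$. For $n\geqslant0$, $S_n$ is $\F_n^-$--measurable, so $\hat T^{-n}(\F_0^-\otimes\B)=\F_n^-\otimes\B$ and $G^{(0)}\circ\hat T^n=G^{(n)}$. Martingale convergence on each set $\Omega\times[-L,L]$ gives $G^{(n)}\to H$ a.e. Hence $D:=|H-G^{(0)}|$ satisfies $D\circ\hat T^n\to0$ a.e.

The map $(\omega,s)\mapsto\hat T^{N_{t-s}(\omega)}(\omega,s)$ is a measure--preserving bijection from $E_0$ onto $E_t$, and $N_{t-s}\to\infty$ as $t\uparrow\infty$. By dominated convergence, $\int_{E_t}D\circ\hat T^j\,\dd m\to0$ for each $j$. Apply (\ref{window}) and let $J\to\infty$.
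\end{proof}

\begin{proposition}\label{prop:key}
Let the weighted sequence be aperiodic and have no clock. Let $H$ be bounded, invariant and measurable with respect to $\F_0^+\otimes\B$ or to $\F_0^-\otimes\B$. Then $H(\omega,s)=h(s)$ a.e., where $h$ has period $d$ in the lattice case and is constant otherwise.
\end{proposition}

\begin{proof}
Of (\ref{proper}) we use only $0<\EE\xi_0<\infty$. The reversed sequence $(X_{-n},\xi_{-n-1})$ exchanges $\F_0^-$ with $\F_0^+$ and $T$ with $T^{-1}$. Under this reversal clocks correspond by $\phi_k^\pm\mapsto-\phi_k^\mp$, solutions of (\ref{eigen}) by $\lambda\mapsto-\lambda$, and invariant functions by $s\mapsto-s$. So we may assume that $H$ is $\F_0^+\otimes\B$--measurable, and also that it is real with $|H|\leqslant1$.

\emph{Step 1: smoothing.} For $0<\eta\leqslant1$ the function $H^\eta(\omega,s)=\frac12\int_0^\eta H(\omega,s+a)\,\dd a$ has the same properties and is $1$--Lipschitz in $s$. Also $2H^\eta/\eta\to H$ a.e.\ as $\eta\downarrow0$. We may therefore assume that $H$ is $1$--Lipschitz in $s$. Outside an invariant null set of $\omega$, the identity $H\circ\hat T=H$ then holds for all $s$.

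Let $\mathcal C$ be the compact metric space of $1$--Lipschitz functions $\RR\to[-1,1]$, with locally uniform convergence and translations $\theta_az=z(a+\cdot)$. The map $\Phi(\omega,s):=H(\omega,s+\cdot)\in\mathcal C$ is invariant and $\F_0^+\otimes\B$--measurable, and
\begin{equation}\label{equiv}
\Phi(\omega,s+a)=\theta_a\Phi(\omega,s),\qquad\Phi(T\omega,s)=\theta_{-\xi_0(\omega)}\Phi(\omega,s).
\end{equation}
So $\mu(A):=\langle\one_A\circ\Phi\rangle$ is a translation invariant probability on $\mathcal C$. If $A$ is a translation invariant Borel set, then $\{\Phi\in A\}=B\times\RR$ with $B$ invariant under $T$, and
\begin{equation}\label{zeroone}
\mu(A)=\QQ(B)=\PP(B)\in\{0,1\}.
\end{equation}

\emph{Step 2: every point in the support of $\mu$ is periodic.} Suppose that $z_0$ is in the support and has no nonzero period. We shall construct a clock. Put
\[
r_L(z):=\min_{|a|\leqslant L}{\rm dist}(\theta_az,z_0).
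\]
The sets $\{\theta_az_0:j\leqslant a<j+1\}$, $j\in\ZZ$, are disjoint and have equal measure, so the orbit of $z_0$ is null. Hence $r_L>0$ $\mu$--a.s.\ for each $L$. On the other hand, $\lim_{M\to\infty}r_M$ is translation invariant, so it is a.s.\ constant by (\ref{zeroone}). The constant is zero because $z_0$ is in the support. For $M>L$ let
\[
\mathcal G:=\{z:r_{M-L}(z)<\min(r_L(\theta_Mz),r_L(\theta_{-M}z))\}.
\]
The law of $r_L\circ\theta_{\pm M}$ does not depend on $M$. Therefore $\mu(\mathcal G)\to1$ as $M\to\infty$ with $L$ fixed.

Let $\psi(z)$ be the smallest minimiser of $a\mapsto{\rm dist}(\theta_az,z_0)$ on $[-M,M]$; this is a bounded Borel function. If $z\in\mathcal G$ and $|b|\leqslant L$, the minimisers on $[b-M,b+M]$ are precisely those on $[L-M,M-L]$. Hence $\psi(\theta_bz)=\psi(z)-b$. The function $\Psi:=\psi\circ\Phi$ is bounded, invariant and $\F_0^+\otimes\B$--measurable, and by (\ref{equiv})
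\[
\Psi_s\circ T-\Psi_s=\xi_0\quad\mbox{on }\{\Phi_s\in\mathcal G,\ \xi_0\leqslant L\}.
\]

Given $\epsilon>0$, choose $L$ and $J$ with $\PP\{\xi_0>L\}<\epsilon$ and $\PP\{N_{-1}<-J\}<\epsilon$. Then choose $M$ with $J\kappa\mu(\mathcal G^c)<\epsilon$. By (\ref{window}), $\int_t^{t+1}\PP\{\Phi_s\notin\mathcal G\}\,\dd s<2\epsilon$ for every $t$. Applying Lemma \ref{lem:past} to $\Psi$, we find $s$ such that
\[
\PP\{\Phi_s\notin\mathcal G\}+\EE\big|\Psi_s-\EE\{\Psi_s|\F_0^-\}\big|<3\epsilon .
\]
Thus $\phi^+=\Psi_s$ and $\phi^-=\EE\{\Psi_s|\F_0^-\}$ satisfy $\EE|\phi^+-\phi^-|<3\epsilon$ and $\PP\{\phi^+\circ T-\phi^+\neq\xi_0\}<4\epsilon$. Letting $\epsilon\downarrow0$ we obtain a clock, contrary to the assumption.

\emph{Step 3: Fourier coefficients.} The least positive period, taken to be $0$ for constants, is a translation invariant Borel function on $\mathcal C$. By Step 2 and (\ref{zeroone}) there is a nonrandom $p>0$ which is a period of $H(\omega,\cdot)$ for $\PP$--a.e.\ $\omega$. For $\lambda$ with $e^{i\lambda p}=1$, the coefficient $f_\lambda=\int_0^pH_se^{i\lambda s}\,\dd s$ solves (\ref{eigen}). Its modulus is constant by ergodicity, so $f_\lambda$ is constant by aperiodicity. Hence $H(\omega,\cdot)$ is a.s.\ a fixed continuous function $h$. By invariance, the closed group of periods of $h$ contains the support of $\xi_0$. This proves the claim.
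\end{proof}

Let $\mathcal H_t$ be the set of invariant $H$ with $|H|\leqslant1$ for which $H\one_{\{s\leqslant t\}}$ is $\F_0^+\otimes\B$--measurable.

\begin{lemma}\label{lem:forget}
Let the weighted sequence be aperiodic and have no clock, and let $\rho$ be a probability density with respect to $m$. In the lattice case assume that $\rho(\omega,\cdot)$ is constant on each interval $((j-1)d,jd]$. Then
\[
\lim_{t\uparrow\infty}\ \sup_{H\in\mathcal H_t}\Big|\int\rho H\,\dd m-\langle H\rangle\Big|=0 .
\]
\end{lemma}

\begin{proof}
Take $t_k\to\infty$ and $H^{(k)}\in\mathcal H_{t_k}$. As $\mathcal L^1(m)$ is separable, every subsequence has a further subsequence converging weak$^*$ in $\mathcal L^\infty(m)$. The limit is invariant. It is also the limit of $H^{(k)}\one_{\{s\leqslant t_k\}}$, so it has an $\F_0^+\otimes\B$--measurable version. It is therefore a function $h(s)$ as in Proposition \ref{prop:key}. Both $\rho$ and $\kappa^{-1}\one_{E_0}$ integrate $h$ to its mean over a period, and the result follows.
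\end{proof}

We shall apply this lemma to the invariant functions
\[
H^{t,B}(\omega,s):=\one_B(\Theta_{t-s}\omega),\qquad R_I(\omega,s):=\#\{n\in\ZZ:s+S_n(\omega)\in I\}.
\]
Computing on $E_t$ gives $\langle H^{t,B}\rangle=\QQ(B)$, and (\ref{unfold}) gives $\langle R_I\rangle=|I|/\kappa$. The law of $R_I$ under $\langle\cdot\rangle$ is unchanged when the interval $I$ is translated. Moreover $H^{t,B}\in\mathcal H_t$ for $B\in\F_0^+$, and $J^{-1}(J\wedge R_{(t,t+h]})\in\mathcal H_t$ for $J\geqslant1$.

\vspace*{2ex}
\noindent
{\it Proof of Theorem \ref{thm:main}.}
(a)$\Rightarrow$(b). We allow a random starting time. Let $\mathbf M$ be any probability on $\Omega\times\RR$ whose first marginal is absolutely continuous with respect to $\PP$. We show that
\begin{equation}\label{delay}
\lim_{t\uparrow\infty}\ \sup_{B\in\F_0^+}\Big|\int H^{t,B}\,\dd\mathbf M-\QQ(B)\Big|=0 .
\end{equation}
Statement (b) is the case $s\equiv0$.

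In the nonlattice case, let $(\omega,s)\sim\mathbf M$ and let $U\sim\mathcal U(0,\delta)$ be independent. Then $(\omega,s+U)$ has a density $\rho$ with respect to $m$. If $N_{t-s}\neq N_{t-s-U}$, then $R_{(t,t+\delta]}(\omega,s+U)\geqslant1$. By Lemma \ref{lem:forget},
\[
\Big|\int H^{t,B}\,\dd\mathbf M-\int\rho H^{t,B}\,\dd m\Big|\leqslant\int\rho\,(1\wedge R_{(t,t+\delta]})\,\dd m\leqslant\delta/\kappa+o(1),
\]
and $\int\rho H^{t,B}\,\dd m\to\QQ(B)$ uniformly in $B\in\F_0^+$. Let $\delta\downarrow0$.

In the lattice case, take $t_k\to\infty$ and write $t_k=t_k'+u_k$ with $t'_k\in d\ZZ$ and $0\leqslant u_k<d$. Passing to a subsequence, we may assume that $u_k$ is monotone. Now $N_{t_k-s}=N_{t_k'-\sigma_k(s)}$, where $\sigma_k(s)=d\lceil(s-u_k)/d\rceil$. For each $s$, $\sigma_k(s)$ is eventually equal to some $\sigma(s)\in d\ZZ$. Let $\rho$ be the density of $(\omega,\sigma(s)-U)$ with $U\sim\mathcal U(0,d)$. Then $\int H^{t_k,B}\,\dd\mathbf M=\int\rho H^{t'_k,B}\,\dd m+o(1)$ uniformly in $B$, and Lemma \ref{lem:forget} applies to $\rho$.

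(a)$\Rightarrow$(c). Fix $B$, and take $t_k\to\infty$ and $C_k\in\F_0^-$. Put
\[
c_k(u):=\PP(C_k\cap\{\Theta_{t_k+u}\in B\})-\PP(C_k)\QQ(B).
\]
It suffices to prove that $c_k(0)\to0$. In the lattice case we may assume $t_k\in d\ZZ$, and we set $\delta=d$. Otherwise let $\delta>0$ be arbitrary. Define
\[
I_k=(-t_k-\delta,-t_k],\qquad Z_k=\sum_{n\in\ZZ}\one_{C_k\times I_k}\circ\hat T^n,\qquad W=H^{0,B}-\QQ(B).
\]
By (\ref{unfold}), $\int_0^\delta c_k(u)\,\dd u=\kappa\langle Z_kW\rangle$.

On $\{s>-t_k\}$ only terms with $n<0$ contribute to $Z_k$, so there it is $\F_0^-\otimes\B$--measurable. For fixed $J$, every weak$^*$ limit point of $J\wedge Z_k$ is thus a function $h(s)$ as in Proposition \ref{prop:key}. Since $\int_{-\xi_0}^0h(s)\,\dd s$ is a constant multiple of $\xi_0$,
\[
\kappa\langle hW\rangle=\EE\Big\{(\one_B-\QQ(B))\int_{-\xi_0}^0h(s)\,\dd s\Big\}=0 .
\]
Hence $\langle(J\wedge Z_k)W\rangle\to0$. As $Z_k\leqslant R_{I_k}$, the $Z_k$ are uniformly integrable on $E_0$, and so $\int_0^\delta c_k(u)\,\dd u\to0$.

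In the lattice case $c_k$ is constant on $[0,\delta)$ and we are done. Otherwise apply Lemma \ref{lem:forget} with $\rho=\delta^{-1}\one_{(0,\delta]}(s)$. For $0\leqslant u\leqslant\delta$,
\[
|c_k(u)-c_k(0)|\leqslant\PP\{N_{t_k+\delta}\neq N_{t_k}\}\leqslant\int\rho\,(1\wedge R_{(t_k,t_k+2\delta]})\,\dd m\leqslant2\delta/\kappa+o(1).
\]
So $\limsup_k|c_k(0)|\leqslant2\delta/\kappa$ for every $\delta>0$.

(b) or (c)$\Rightarrow$(a). Let $f$ solve (\ref{eigen}) with $|f|=1$. By ergodicity we may assume $\lambda\neq0$. By Lemma \ref{lem:eigen}, either hypothesis implies that
\begin{equation}\label{corr}
\Gamma(t):=\EE\{\bar f\cdot f\circ\Theta_t\}=\EE\exp\{i\lambda S_{N_t}\}
\end{equation}
converges. Hence $t^{-1}\int_0^te^{-i\lambda u}\Gamma(u)\,\dd u\to0$. By the ergodic theorem and bounded convergence, the same average satisfies
\[
\EE\,\frac1t\int_0^te^{-i\lambda(u-S_{N_u})}\,\dd u\ \to\ \frac1\kappa\,\EE\int_0^{\xi_0}e^{-i\lambda a}\,\dd a=\frac{1-\EE e^{-i\lambda\xi_0}}{i\lambda\kappa}.
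\]
Therefore $e^{i\lambda\xi_0}=1$ a.s. So $f\circ T=f$, and $f$ is constant. \qed

\vspace*{2ex}
\noindent
{\it Proof of Corollary \ref{cor:markov}.}
By Lemma \ref{lem:eigen}, (a) is aperiodicity. It implies (c) by Theorem \ref{thm:main}, and each of (b) and (c) implies (d). Under (d), the function $\Gamma(t)=\EE\{\bar f(X_0)f(Y_t)\}$ in (\ref{corr}) converges, which gives (a) as above.

It remains to derive (b) from (a). Let $A_0$ be a $g$--null set carrying the singular parts of all $\nu K^n$. On $\{X_n\notin A_0\}$ the law of $X_n$ is absolutely continuous with respect to $g$, so the chain a.s.\ never enters $A_0$ afterwards. The events $\{X_n\in A_0\}$ thus decrease a.s.\ to an event of probability $\Delta(\nu)$. On that event $Y_t$ is in $A_0$ or in the cemetery, so the distance is at least $\Delta(\nu)$.

For the upper bound, fix $n$ and condition on $X_n\notin A_0$, if this has positive probability. The sequence from step $n$ onwards then has a law absolutely continuous with respect to $\PP$ on $\F_0^+$. Attach to it a past drawn from $\PP\{\cdot|\F_0^+\}$, and apply (\ref{delay}) with starting time $S_n$. Since $\PP_\nu\{S_n>t\}\to0$, the upper limit of the distance is at most $\PP_\nu\{X_n\in A_0\}$. Let $n\to\infty$. \qed

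\vspace*{2ex}
\noindent
{\it Proof of Corollary \ref{cor:blackwell}.}
If $|I|\leqslant b$, then by (\ref{unfold}) and stationarity
\[
\kappa\langle R_I^2\rangle=\int_{\Omega\times I}R_I\,\dd m\leqslant b\,\EE\,\#\{n\in\ZZ:|S_n|\leqslant b\}\leqslant2b\,\mathbf U([0,b]).
\]
So $\langle R_I^2\rangle<\infty$ for every bounded interval. Let $I=(t,t+h]$ and $\rho=\delta^{-1}\one_{(0,\delta]}(s)$. By (\ref{unfold}) and the Cauchy--Schwarz inequality,
\[
\int\rho\,(R_I-J)^+\,\dd m=\kappa\delta^{-1}\langle R_{(0,\delta]}(R_I-J)^+\rangle\to0\quad\mbox{as }J\to\infty,
\]
uniformly in $t$. Lemma \ref{lem:forget} applied to $J^{-1}(J\wedge R_I)$ now gives
\[
\lim_{t\uparrow\infty}\frac1\delta\int_0^\delta\mathbf U((t-s,t+h-s])\,\dd s=h/\kappa\quad\mbox{for all }h,\delta>0 .
\]
For $0<s\leqslant\delta<h$ we have $(t+\delta-s,t+h-s]\subset I\subset(t-s,t+h+\delta-s]$. Hence all limit points of $\mathbf U(I)$ lie within $\delta/\kappa$ of $h/\kappa$. \qed

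\vspace*{2ex}
\noindent
{\it Proof of Theorem \ref{thm:stat}.}
(a) Let $Y^*_t=Y_{t-s}(\omega)$ with $(\omega,s)\sim\kappa^{-1}\one_{E_0}m$. This process is stationary because $\langle\cdot\rangle$ is translation invariant, and its marginal is $\pi$. The indicator of any event determined by $(Y_{u-s}(\omega))_{u\geqslant t}$ belongs to $\mathcal H_t$. Apply Lemma \ref{lem:forget} to the density of $(\omega,-U)$. It shows that the total variation distance between the laws of $(Y_{u+U})_{u\geqslant t}$ and $(Y_u^*)_{u\geqslant t}$ tends to zero.

By Goldstein (1979), two random sequences in a standard Borel space can be coupled so as to agree eventually, provided the total variation distance between their laws from index $n$ onwards tends to zero. We apply this to the pieces of the two step functions on the intervals $[n,n+1)$.

(b) Put $\gamma=(1-r^2)\varepsilon_*$. Fix a measurable $A$, and let $h=\one_A-\pi(A)$ and $u_t(x)=\EE_xh(Y_t)$. The constants $C$ below do not depend on $A$, $\nu$ or $t$. For discrete weights, $t$ is an integer. Define $G_t=Ku_t$ for $t\geqslant0$ and $G_t=h$ for $t<0$. Since the weights are local, $u_t(X_0)=\EE\{G_{t-\xi_0}(X_0)|X_0\}$. For $j=1,2$ and $t\geqslant0$ set
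\[
V_j(t):=\frac1\kappa\iint G_{t-v}(x)^j\,\overline P(v|x)\,\ell(\dd v)\,g(\dd x)=\frac1\kappa\,\EE\int_{(0,\xi_0]}G_{t-v}(X_0)^j\,\ell(\dd v).
\]
Let $V_j'$ be the a.e.\ derivative of this Lipschitz function, or its forward difference in the discrete case. Then
\[
\kappa V_j'(t)=\EE\{G_t(X_0)^j\}-\EE\{G_{t-\xi_0}(X_0)^j\}.
\]
Both $G_t(X_0)$ and $G_{t-\xi_0}(X_0)$ have mean $c_t:=\int u_t\,\dd g$. So $V_1(t)=V_1(0)=0$. Let $\sigma_t^2$ be the variance of $G_{t-\xi_0}(X_0)$. By Jensen's inequality $\|u_t-c_t\|_2\leqslant\sigma_t$, and hence $\|G_t-c_t\|_2\leqslant r\sigma_t$. This gives the first inequality below; the second follows from (\ref{hazard}) and $V_1=0$:
\[
-\kappa V_2'(t)\geqslant(1-r^2)\sigma_t^2,\qquad\sigma_t^2\geqslant\varepsilon_*\kappa\,\{V_2(t)+c_t^2\}.
\]
Thus $V_2'\leqslant-\gamma V_2$ and $V_2(t)\leqslant e^{-\gamma t}$. Also $\|u_t\|_2^2\leqslant\sigma_t^2+c_t^2\leqslant-CV_2'(t)$. In the discrete case this gives $\|u_t\|_2^2\leqslant Ce^{-\gamma t}$, and the Cauchy--Schwarz inequality completes the proof. In the continuous case it gives
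\begin{equation}\label{energy}
\int_t^\infty\|u_s\|_2^2\,\dd s\leqslant Ce^{-\gamma t}.
\end{equation}

To pass to a fixed time we borrow the acceptance rule of Malefaki and Iliopoulos (2005). Mark sojourn $n$ with conditional probability $\varepsilon_*\overline P(\xi_n|X_n)/p(\xi_n|X_n)$, and let $\zeta$ be the end of the first marked sojourn. Given the history up to $X_n$, the probability that sojourn $n$ is marked and $\xi_n\in\dd v$ is $\varepsilon_*\overline P(v|X_n)\,\dd v\leqslant\varepsilon_*\,\dd v$. Summing over $n$ gives $\PP_\nu\{\zeta\in\dd s\}=\varepsilon_*\PP_\nu\{\zeta\geqslant s\}\,\dd s$, so $\zeta$ is exponential with rate $\varepsilon_*$. If the first mark is at $n$ and $\zeta\leqslant t/2$, the conditional mean of $h(Y_t)$ is $G_{t-\zeta}(X_n)$. For every $J\geqslant1$ we therefore have
\[
|\EE_\nu h(Y_t)|\leqslant e^{-\varepsilon_*t/2}+\PP_\nu\{S_J\leqslant t/2\}+\varepsilon_*\sum_{n=0}^{J-1}\int_{t/2}^t\EE_\nu|G_s(X_n)|\,\dd s .
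\]
Write $\Lambda=\|\dd\nu/\dd g\|_2\geqslant1$. Since $\EE_\nu|G_s(X_n)|\leqslant\Lambda\|u_s\|_2$, the last term is at most $C\Lambda J\sqrt t\,e^{-\gamma t/4}$ by (\ref{energy}).

Finally, (\ref{hazard}) gives $\overline P(v|x)\leqslant e^{-\varepsilon_*v}$, so $\EE\xi_0^2<\infty$ and $|{\rm Cov}(\xi_0,\xi_n)|\leqslant Cr^n$ for $n\geqslant1$. By Chebyshev's inequality, $\PP\{S_J\leqslant t/2\}\leqslant C/J$ when $J\kappa\geqslant t$. The middle term is then at most $C\Lambda J^{-1/2}$. Taking $J=\lceil e^{\gamma t/8}\rceil$ proves the bound for large $t$, and enlarging $C$ proves it for all $t$. \qed

\section*{References}

\begin{small}
\begin{description}
\item Alsmeyer G. 1994. On the Markov renewal theorem. Stochastic Processes and their Applications 50: 37--56.
\item Andral C., Douc R., Marival H. and Robert C.P. 2024. The importance Markov chain. arXiv:2207.08271.
\item Berbee H.C.P. 1979. Random walks with stationary increments and renewal theory. Mathematical Centre Tracts 112, Amsterdam.
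\item Berbee H.C.P. and den Hollander W.Th.F. 1989. Tail triviality for sums of stationary random variables. The Annals of Probability 17: 1635--1645.
\item Blanchard F. 1976. K--flots et th\'eor\`eme de renouvellement. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 36: 345--358.
\item Bozzi T. 2026. Regenerative rejection sampling. arXiv:2603.12299.
\item Bradley R.C. 1986. A bilaterally deterministic $\rho$--mixing stationary random sequence. Transactions of the American Mathematical Society 294: 233--241.
\item Chan Y.J., Heydenreich M. and Jansen S. 2026. Markov renewal theory for transfer operators and point processes on the line. arXiv:2605.21638.
\item Delyon B. and Delyon F. 1999. Generalization of von Neumann's spectral sets and integral representation of operators. Bulletin de la Soci\'et\'e Math\'ematique de France 127: 25--41.
\item Goldstein S. 1979. Maximal coupling. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 46: 193--204.
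\item Gurevich B.M. 1967. Some existence conditions for K--decompositions for special flows. Transactions of the Moscow Mathematical Society 17: 99--128.
\item Hennion H. and Herv\'e L. 2001. Limit theorems for Markov chains and stochastic properties of dynamical systems by quasi--compactness. Lecture Notes in Mathematics 1766, Springer.
\item Kesten H. 1974. Renewal theory for functionals of a Markov chain with general state space. The Annals of Probability 2: 355--386.
\item Kochergin A.V. 1972. On the absence of mixing in special flows over the rotation of a circle and in flows on a two--dimensional torus. Soviet Mathematics Doklady 13: 949--952.
\item Lalley S.P. 1986. Renewal theorem for a class of stationary sequences. Probability Theory and Related Fields 72: 195--213.
\item Ledrappier F. 1978. En g\'en\'eral, un semi--flot sp\'ecial est exact. Annales de l'Institut Henri Poincar\'e, Section B 14: 465--478.
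\item Liu J.S. and Chen R. 1998. Sequential Monte Carlo methods for dynamic systems. Journal of the American Statistical Association 93: 1032--1044.
\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
\item Meyn S.P. and Tweedie R.L. 1993. Markov chains and stochastic stability. Springer, London.
\item Shurenkov V.M. 1984. On the theory of Markov renewal. Theory of Probability and its Applications 29: 247--265.
\item Thorisson H. 2000. Coupling, stationarity, and regeneration. Springer, New York.
\item von Neumann J. 1932. Zur Operatorenmethode in der klassischen Mechanik. Annals of Mathematics 33: 587--642.
\end{description}
\end{small}

\end{document}
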